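# One-Step Proof of the Soft Trust Region Bound

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the performance bound behind the separated trust regions method of Zou, Zhuang, Cheng, Wang and Zhang. The true improvement and its surrogate solve two Bellman equations with the same reward, and one subtraction bounds their gap. The argument needs no coupling, no comparison of state distributions and no operator inverse. It also reaches the sharper constant of the coupling proof, which the usual short arguments lose. The published surrogate omits one discount factor, and this makes the printed inequality false for some parameters. We prove the bound for all parameters with that factor restored, and we prove the printed inequality for exactly those parameters at which it is true.

## KEYWORDS

Reinforcement learning, Trust region, Entropy maximization, Bellman equation

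## 1 INTRODUCTION

Trust region methods improve a policy by maximizing a surrogate that can be estimated from old trajectories. Their justification is a bound on the gap between this surrogate and the true return. The existing proofs fall mainly into two groups: (1) coupling arguments, which follow two policies until they first disagree, and (2) perturbation arguments, which compare their discounted state distributions.

The first group begins with Kakade and Langford [2], who treat mixtures of policies. Schulman et al. extend their argument to general policies [9]. The second group includes another proof in [9] and the bounds of Achiam et al. [1] and Lascu et al. [4]. Tomczak et al. recover such bounds from an exact formula for the gap [11]. A related question, the effect of model error on a value function, is answered by the simulation lemma of Kearns and Singh [3]. Lobel and Parr show that its usual recursive proof gives a loose constant, and they obtain the tight one by tracking the overlap of state distributions over time [5].

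Similar guarantees exist for the maximum entropy objective. Tang and Agrawal use a coupling [10], and Sanokowski et al. have recently used the performance difference identity with a KL correction [7]. Zou et al. prove, again by coupling, a bound that accounts for the change of policy entropy [12, Theorem 3.2]. This is the theorem studied here.

This paper proves that theorem by a single recursion. The part of the transition kernel shared by the two policies contracts the error, and the remaining part is bounded by the range of the value functions. The whole proof is in Appendices A and B and uses only the Bellman equation. Appendix C deals separately with the discount factor missing from the published statement.

## 2 PRELIMINARIES

### 2.1 Soft Values and Conservative Updates

We work in a Markov decision process with discount $0<\gamma<1$, reward $r$, temperature $\alpha\ge0$ and initial state $s_0$. A random initial state is handled by averaging, and sums stand for integrals on continuous spaces. A policy $\pi$ receives an entropy bonus $E(s,\pi)$ at state $s$. Rewards and bonuses are assumed bounded; Appendix B relaxes this. The soft value and soft performance are

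$$T_\pi(s)=\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^t\big(r(s_t,a_t)+\alpha E(s_t,\pi)\big)\,\Big|\,s_0=s\Big],\qquad J_T(\pi)=T_\pi(s_0).$$

The soft advantage, written $A^V_\pi+\alpha A^H_\pi$ in [12], is

$$A(s,a)=r(s,a)+\alpha E(s,\pi)+\gamma\,\mathbb E[T_\pi(s')\mid s,a]-T_\pi(s).\tag{1}$$

Let $\delta=\sup_{s,a}|A(s,a)|$. For a second policy $\pi'$ and $0\le\beta\le1$, the conservative update and its entropy change are

$$\tilde\pi=(1-\beta)\pi+\beta\pi',\qquad h(s)=E(s,\tilde\pi)-E(s,\pi).$$

Write $P,P',\tilde P$ for the state transition operators of $\pi,\pi',\tilde\pi$. Thus $Px(s)=\mathbb E_\pi[x(s')\mid s]$ and $\tilde P=(1-\beta)P+\beta P'$. The Bellman equation says that $A(s,\cdot)$ has mean zero under $\pi$. Its mean under $\tilde\pi$ is therefore $\beta\bar A(s)$, where $\bar A(s)=\mathbb E_{a\sim\pi'}A(s,a)$ and $|\bar A|\le\delta$.

### 2.2 The Surrogate and the Published Bound

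Zou et al. take $\pi$ and $\pi'$ Gaussian and set $E(s,\pi)=\log\sigma(s,\pi)$. They assume that $\chi(s)=\sigma(s,\pi')/\sigma(s,\pi)$ satisfies $|\log\chi|<\omega$. Their equation (42), in which $\sigma(s,\cdot)$ is a variance, assigns to the update the entropy change

$$h(s)=\varphi(\chi(s)),\qquad \varphi(x)=\log\big((1-\beta)^2+\beta^2x\big).\tag{2}$$

We call these assumptions the *Gaussian setting*. Section 4.3 treats other readings of the entropy term. With $\rho_\pi(s)=\sum_t\gamma^t\Pr_\pi(s_t=s)$, their surrogate is

$$F=J_T(\pi)+\alpha h(s_0)+\sum_s\rho_\pi(s)\big(\beta\bar A+\alpha\tilde Ph\big)(s),$$

and their theorem asserts

$$J_T(\tilde\pi)\ge F-\frac{2\beta\gamma(\beta\delta+\alpha L)}{(1-\gamma)^2},\qquad L=\max_{k\in\{e^{\omega},e^{-\omega}\}}|\varphi(k)|.\tag{3}$$

The surrogate is derived by charging each entropy change to the preceding step:

$$\sum_{t\ge0}\gamma^th(s_t)=h(s_0)+\sum_{t\ge0}\gamma^t\cdot\gamma\,h(s_{t+1}).$$

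The last factor $\gamma$ is dropped between equations (30) and (31) of [12]. Restoring it gives the surrogate to which their argument applies:

$$G=J_T(\pi)+\alpha h(s_0)+\sum_s\rho_\pi(s)f(s),\qquad f=\beta\bar A+\alpha\gamma\tilde Ph.\tag{4}$$

## 3 SOFT BOUND BY ONE SUBTRACTION

### 3.1 Two Equations With One Reward

We view the true and the predicted improvement as functions of the starting state, leaving out the term $\alpha h$ that they share:

$$w=T_{\tilde\pi}-T_\pi-\alpha h,\qquad v=\sum_{t\ge0}\gamma^tP^tf.$$

By (4), $J_T(\tilde\pi)-G=w(s_0)-v(s_0)$.

**Lemma 3.1.** *The two functions satisfy*

$$w=f+\gamma\tilde Pw,\qquad v=f+\gamma Pv.\tag{5}$$

The proof is in Appendix A. The entropy now appears only inside $f$, which cancels when the equations are subtracted.

### 3.2 The Performance Bound

Carrying out the subtraction gives the main result (proved in Appendix B). It holds for arbitrary policies and an arbitrary bonus $E$.

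**Theorem 3.2.** *If $\ell\le h\le u$ for constants $\ell$ and $u$, then*

$$|J_T(\tilde\pi)-G|\le C\big(2\beta\delta+\alpha\gamma(u-\ell)\big),\qquad C=\frac{\beta\gamma}{(1-\gamma)(1-\gamma+\beta\gamma)}.\tag{6}$$

*In particular, in the Gaussian setting,*

$$|J_T(\tilde\pi)-G|\le2C(\beta\delta+\alpha L)\le\frac{2\beta\gamma(\beta\delta+\alpha L)}{(1-\gamma)^2}.\tag{7}$$

*If one assumes only $\alpha|h|\le\zeta$, then (7) holds with $\zeta$ in place of $\alpha L$.*

With the discount factor restored, this contains Theorem 3.2 of [12], the sharper two-sided estimate in their equation (43), and the practical form in their equation (21).

### 3.3 The Surrogate as Printed

The missing factor matters. Take one state, zero reward, $\alpha>0$, $\beta=1$, $\gamma=0.1$, $\chi=e$ and $\omega=2$. Then $h=1$, $\delta=0$ and $L=2$. We get $F-J_T(\tilde\pi)=\alpha$, while the penalty in (3) is $40\alpha/81$. So (3) cannot be proved for all parameters.

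Theorem 3.2 nevertheless gives (3) at every choice of parameters for which it is valid (see Appendix C).

**Theorem 3.3.** *Fix $\alpha,\omega>0$, $0<\beta\le1$ and $0<\gamma<1$. Put $\ell=\varphi(e^{-\omega})$ and $u=\varphi(e^\omega)$. Inequality (3) holds for all decision processes and policies in the Gaussian setting if and only if*

$$u+\gamma C(u-\ell)\le\frac{2\beta\gamma L}{(1-\gamma)^2}.\tag{8}$$

In the remaining cases $\alpha=0$ and $\beta=0$ we have $F=G$, and (3) follows from (7).

## 4 ANALYSIS

Three points remain to be examined: (a) what the proof saves over earlier ones, (b) which parameters satisfy (8), and (c) how the result depends on the entropy convention.

### 4.1 Comparison With Earlier Proofs

Each earlier method applies once the gap has been written as a difference of two returns with a common reward. The table lists the work that is then left, and the coefficient obtained for a mixture update.

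| Method | Remaining work | Coefficient |
|---|---|---|
| Coupling [2, 9, 12] | Couple trajectories, condition on disagreement, bound each time step, sum over time | $C$ |
| Overlap [5] | Bound the overlap of state distributions by induction, split each term, sum over time | $C$ |
| Perturbation [1, 9] | Derive an identity for the difference of two inverse operators, bound its factors | $\beta\gamma/(1-\gamma)^2$ |
| Usual recursion (see [5, Appendix A]) | Insert a cross term, bound the distance between kernels, center the value, apply Hölder's inequality | $\beta\gamma/(1-\gamma)^2$ |
| This paper | Subtract the equations (5), take a supremum | $C$ |

The ingredients have clear precedents. The first equation in (5) is a soft, one-step form of the performance difference identity of [2], and such forms are standard in dynamic programming (see, e.g., [8]). Separating the common part of two kernels is Doeblin's classical idea (see [6]). The constant $C$ already appears in [2].

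The closest argument is the usual recursion, which writes $\tilde Pw-Pv=P(w-v)+(\tilde P-P)w$ and contracts at rate $\gamma$. Our contribution is to group the terms as

$$\tilde Pw-Pv=(1-\beta)P(w-v)+\beta(P'w-Pv).$$

The last bracket is a difference of two numbers from one interval, so no distance between kernels has to be estimated. The rate also improves to $\gamma(1-\beta)$. This yields $C$ without the analysis over time used in [2, 5, 12].

### 4.2 Parameter Analysis

Put $b=\beta\gamma/(1-\gamma)^2$. Since $C\le b$ and $u-\ell\le2L$, condition (8) holds whenever $u\le2(1-\gamma)bL$. This covers two ranges.

- If $\beta\le2/(1+e^\omega)$, then $u\le0$.
- If $\beta\ge(1-\gamma)/(2\gamma)$, then $2(1-\gamma)b\ge1$, and $u\le L$ suffices.

The two ranges cover every $\beta$ when $(1+e^\omega)(1-\gamma)\le4\gamma$. At the discount $\gamma=0.99$ used in the experiments of [12], the printed inequality therefore holds for all step sizes provided $e^\omega\le395$.

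### 4.3 Entropy Convention Analysis

Rule (2) describes the variance of a weighted average of two independent Gaussian actions, which differs from the variance of their mixture. We have kept it as the bonus assigned in [12]. Estimate (6) does not use this rule, so it also applies to the other natural readings.

*Standard deviation.* If $\sigma$ is a standard deviation, as in equation (10) of [12], the rule becomes $h=\frac12\varphi(\chi^2)$. Then (7) holds with $L$ computed at $2\omega$. Theorem 3.3 holds with the original $L$ and with $\ell=\frac12\varphi(e^{-2\omega})$, $u=\frac12\varphi(e^{2\omega})$, by the same proof.

*Exact entropy.* If $E$ is differential entropy, then $E(s,\tilde\pi)-(1-\beta)E(s,\pi)-\beta E(s,\pi')$ is the mutual information between the action and the mixture label. It lies between $0$ and the binary entropy $H_2(\beta)$. For variance ratios in $(e^{-\omega},e^\omega)$, estimate (6) therefore holds with $u-\ell=\beta\omega+H_2(\beta)$.

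*Exact variance.* If $\sigma(s,\tilde\pi)$ is the variance of the mixture itself, the form of Theorem 3.2 with $\zeta$ still holds. A constraint on $\omega$ alone then gives no bound, as the end of Appendix C shows.

## 5 CONCLUSION

The soft trust region bound follows from subtracting two Bellman equations with the same reward. Keeping the shared part of the transition kernel inside the recursion gives the constant of the coupling proof in one step. The resulting estimate proves the bound of [12] for the correctly discounted surrogate, and it determines exactly when the printed version is valid.

## 6 APPENDIX

### A. Proof of the two equations (Lemma 3.1).

Let $\tilde r(s)=\mathbb E_{a\sim\tilde\pi}r(s,a)$. The Bellman equation for $\tilde\pi$ and the mean of (1) under $\tilde\pi$ read

$$T_{\tilde\pi}=\tilde r+\alpha E(\cdot,\tilde\pi)+\gamma\tilde PT_{\tilde\pi},\qquad T_\pi+\beta\bar A=\tilde r+\alpha E(\cdot,\pi)+\gamma\tilde PT_\pi.$$

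Their difference gives $w=\beta\bar A+\gamma\tilde P(w+\alpha h)=f+\gamma\tilde Pw$. The equation for $v$ is immediate from its definition. ∎

### B. Proof of the performance bound (Theorem 3.2).

The function $f$ takes values between $m=-\beta\delta+\alpha\gamma\ell$ and $M=\beta\delta+\alpha\gamma u$. Taking suprema and infima in (5) shows that the bounded functions $w$ and $v$ take values in $[\frac m{1-\gamma},\frac M{1-\gamma}]$. So do their averages $P'w$ and $Pv$. Subtracting the equations (5) gives

$$w-v=\gamma(1-\beta)P(w-v)+\gamma\beta(P'w-Pv),$$

and hence

$$\|w-v\|_\infty\le\gamma(1-\beta)\|w-v\|_\infty+\gamma\beta\,\frac{M-m}{1-\gamma}.$$

Thus $\|w-v\|_\infty\le C(M-m)$, which proves (6).

In the Gaussian setting $|h|\le L$, because $\varphi$ is increasing. Taking $u=-\ell=L$ gives (7). For the last assertion take $u=-\ell=\|h\|_\infty$. ∎

*Unbounded rewards.* Suppose only that $\delta$ and $\|h\|_\infty$ are finite, that the expectations above exist, and that $\gamma^n\tilde P^n(T_{\tilde\pi}-T_\pi)\to0$ pointwise. The telescoping step in [12] needs this limit as well. Iterating (5) then shows that $w$ is bounded, and the proof is unchanged.

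### C. Proof of the range of the printed bound (Theorem 3.3).

*Sufficiency.* We have $\ell\le h\le u$, and $\rho_\pi$ has total mass $1/(1-\gamma)$. Hence

$$F-G=\alpha(1-\gamma)\sum_s\rho_\pi(s)\tilde Ph(s)\le\alpha u.$$

Together with (6), this gives

$$F-J_T(\tilde\pi)\le2C\beta\delta+\alpha\big(u+\gamma C(u-\ell)\big).$$

Now (3) follows from (8) and $C\le\beta\gamma/(1-\gamma)^2$.

*Necessity.* We adapt the absorbing-state example of [5]. Take states $0,1,2$, real actions, zero rewards and $s_0=0$. State $0$ moves to state $1$ if the action exceeds $n$, and otherwise stays in place. States $1$ and $2$ always move to state $2$.

Let $\pi$ be $\mathcal N(0,1)$ at every state. Then $T_\pi$ is constant and $\delta=0$. Let $\pi'$ have mean $2n$ and ratio $\chi=x_+$ at states $0$ and $1$, and mean $0$ and ratio $\chi=x_-$ at state $2$, where $x_\pm\in(e^{-\omega},e^\omega)$. Put $h_\pm=\varphi(x_\pm)$. Then $\tilde Ph$ equals $h_+$ at state $0$ and $h_-$ at the other two states.

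A policy that leaves state $0$ with probability $q$ per step spends expected discounted time

$$c(q)=\frac1{1-\gamma}-\frac1{1-\gamma(1-q)}$$

outside it. Note that $c(0)=0$ and $c(\beta)=C$. The exit probabilities $p_n$ of $\pi$ and $q_n$ of $\tilde\pi$ tend to $0$ and $\beta$ respectively as $n\to\infty$. From the definitions,

$$\begin{aligned}
F-J_T(\pi)&=\alpha h_++\alpha\Big[\frac{h_+}{1-\gamma}-c(p_n)(h_+-h_-)\Big],\\
J_T(\tilde\pi)-J_T(\pi)&=\alpha h_++\alpha\gamma\Big[\frac{h_+}{1-\gamma}-c(q_n)(h_+-h_-)\Big].
\end{aligned}$$

Let $n\to\infty$ and $x_\pm\to e^{\pm\omega}$. Then $F-J_T(\tilde\pi)\to\alpha\big(u+\gamma C(u-\ell)\big)$. Since $\delta=0$, the validity of (3) for all these examples forces (8). ∎

In the same example,

$$G-J_T(\tilde\pi)=\alpha\gamma\big(c(q_n)-c(p_n)\big)(h_+-h_-),$$

so the entropy term of (6) is sharp. If $h$ is instead computed from the exact mixture variance and $0<\beta<1$, then $h_+\to\infty$ as $n\to\infty$ while $h_-$ stays fixed. The gap is then unbounded at fixed $\omega$, for both $F$ and $G$.
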